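# On the failure of a feasible primal–dual barrier algorithm on problems with strongly convex barrier functions

Claude

*Autonomous unpublished manuscript*

**Abstract** Inertia correction makes the reduced primal–dual matrices of a barrier method positive definite, whereas the convergence theory assumes that they are uniformly so. We show that, for the feasible method of Birgin, Gardenghi, Martínez, and Santos, this assumption cannot be removed even when the barrier function is strongly convex. We give three examples in which, in exact arithmetic and with the default constants, the method never leaves its first subproblem and converges to a point that is not a KKT point. The first is a polynomial problem with two variables and one bound, with an open set of centered starting points. The second is a quadratic program with a triangular feasible set and very many variables, with an open set of off-center starting points. The third is a quadratic program with three variables, with particular off-center starting points. We also find how much convexity is needed. If the complementarity products are kept above $\mu/\kappa_z$, bounded runs terminate whenever the barrier function with parameter $\mu/\kappa_z$ is strongly convex. For $\kappa_z>1$ and Armijo constants below $1/3$, no larger parameter has this property.

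**Keywords** Linearly constrained optimization · Primal–dual barrier methods · Inertia correction · Counterexamples

**Mathematics Subject Classification** 65K05 · 90C20 · 90C30 · 90C51

## 1 Introduction

A feasible barrier method seems to have little room for failure. Its iterates satisfy the constraints, and a line search keeps them away from the boundary. If the barrier function is strongly convex, Newton's method with backtracking solves the subproblem from any interior point. Practical solvers, however, replace the Hessian of the barrier function with a primal–dual matrix. In this paper we show that this replacement can destroy convergence.

We consider the problem
$$\text{Minimize } f(x) \text{ subject to } Ax=b \text{ and } x_i\ge0 \text{ for } i\in\mathcal I, \tag{1}$$
where $f:\mathbb R^n\to\mathbb R$ is twice continuously differentiable and $A$ has full row rank (or is absent). Its barrier function is
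$$\varphi_\mu(x)=f(x)-\mu\sum_{i\in\mathcal I}\log x_i .$$

The method under study is Lcmin, by Birgin et al. (2021). It takes two devices from Ipopt (Wächter and Biegler 2006). One is an inertia correction, which makes the primal–dual matrix positive definite on the kernel of $A$. The other is a safeguard that keeps each product $x_iz_i$ between $\mu/\kappa_z$ and $\kappa_z\mu$. Birgin et al. prove that every subproblem is solved in finitely many iterations if the iterates are bounded and the matrices are *uniformly* positive definite on the kernel. The latter hypothesis is their Assumption 4, and they suggest that the inertia correction may be enough to enforce it.

Several failures of related methods are known. The example of Wächter and Biegler (2000) relies on infeasible iterates and a nonlinear constraint. Byrd et al. (2004) analyzed convergence to singular non-stationary points, and obtained results that exclude it in unconstrained minimization and for a class of feasible interior methods. The closest examples are those of Mascarenhas (2008) and Jarre and Toint (2016), in which Newton's method with line searches converges to a non-stationary point. There, the Hessian of the function being minimized degenerates, which strong convexity rules out.

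Our barrier functions are strongly convex on the whole relative interior of the feasible set, and the failure is caused by the multipliers. A nearly singular primal–dual matrix produces a long direction. The long direction holds the multipliers at, or near, the limits allowed by the safeguard. Those multipliers then make the next matrix still closer to singular. The inertia is correct at every iteration, so no correction is ever made.

We obtain the following results, all in exact arithmetic and all valid for the default constants.

- For bounded runs, Assumption 4 is unnecessary if $\varphi_{\mu/\kappa_z}$ is strongly convex (Corollary 1).
- For every $\nu>\mu/\kappa_z$, there is a polynomial problem in two variables, with $\varphi_\nu$ and $\varphi_\mu$ strongly convex, on which the method converges to a non-stationary point from an open set of centered starting points. The failure survives small $C^4$ perturbations of $f$ if $\mu$ is adjusted (Theorem 2).
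- There is a quadratic program, with a compact feasible set and very many variables, on which the method stays in its first subproblem forever from an open set of off-center primal–dual starting points. The primal limit minimizes $\varphi_\mu$ but is not a KKT point of (1) (Theorem 3).
- There is a quadratic program with three variables on which particular off-center starting points lead to a point that is stationary neither for (1) nor for the subproblem (Theorem 4).

The theorems of Birgin et al. are not contradicted, since Assumption 4 fails in each example. We recall the method in Sect. 2 and prove the positive results in Sect. 3. The polynomial example is built in Sect. 4 and the quadratic ones in Sect. 5. Section 6 discusses the scope of the results.

**Notation** We write $\kappa=\kappa_z$. The set $\mathcal F_0$ consists of the feasible points with $x_i>0$ for $i\in\mathcal I$, and convexity of a barrier function always refers to this set. A *reduced* matrix is the restriction of a quadratic form to the kernel of $A$. A pair $(x,z)$ is *centered* if $x_iz_i=\mu$ for all $i\in\mathcal I$. The superscript $+$ marks the next iterate.

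## 2 The barrier method

Lcmin decreases $\mu$ only after its inner algorithm stops, so it suffices to study that algorithm (Birgin et al. 2021, Algorithm 2). We state it for problem (1). Its constants are $\mu>0$, $\kappa\ge1$, $\kappa_\varepsilon>0$, and $\gamma,\tau\in(0,1)$. In the first subproblem their default values are
$$\mu=0.1,\quad \kappa=10^{10},\quad \kappa_\varepsilon=10,\quad \gamma=10^{-4},\quad \tau=0.99. \tag{2}$$

**Algorithm 1.** Let $x\in\mathcal F_0$, $\lambda$, and $z$ be given, with $z_i>0$ for $i\in\mathcal I$ and $z_i=0$ otherwise. Repeat the following steps, in which $i$ ranges over $\mathcal I$.

**Step 1.** Stop if $\|\nabla f(x)+A^T\lambda-z\|_\infty\le\kappa_\varepsilon\mu$ and $|x_iz_i-\mu|\le\kappa_\varepsilon\mu$ for all $i$.

**Step 2.** Form $H$ by adding $z_i/x_i$ to the $i$th diagonal entry of $\nabla^2f(x)$. If the reduced matrix of $H$ is positive definite, set $\xi=0$. Otherwise, find $\xi>0$, below a fixed upper limit, such that the reduced matrix of $H+\xi I$ is positive definite. Solve
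$$(H+\xi I)d+A^T\lambda^+=-\nabla\varphi_\mu(x),\qquad Ad=0, \tag{3}$$
and set $d^z_i=\mu/x_i-z_i-z_id_i/x_i$.

**Step 3.** Let $\alpha^{\max}$ be the largest $\alpha\in(0,1]$ with $x_i+\alpha d_i\ge(1-\tau)x_i$ for all $i$. If $d_i\le\mu/z_i$ for all $i$, set $\alpha^z=1$. Otherwise, let $\alpha^z$ be the largest $\alpha\in(0,1]$ such that $z_i+\alpha d_i^z\ge(1-\tau)z_i$ whenever $d_i>0$.

**Step 4.** Let $\alpha$ be the first of $\alpha^{\max},\alpha^{\max}/2,\alpha^{\max}/4,\dots$ that satisfies
$$\varphi_\mu(x+\alpha d)\le\varphi_\mu(x)+\gamma\alpha\nabla\varphi_\mu(x)^Td. \tag{4}$$

**Step 5.** Set $x^+=x+\alpha d$. Let $z_i^+$ be the projection of $z_i+\alpha^zd_i^z$ onto $[\mu/(\kappa x_i^+),\,\kappa\mu/x_i^+]$.

Two facts will be used often. When $\xi=0$, the direction may be computed in any affine coordinates on $\{Ax=b\}$. When $\varphi_\mu$ is convex, the steps that satisfy (4) form an interval starting at zero.

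## 3 Global convergence

Let $\sigma_j$ be the smallest eigenvalue, in an orthonormal basis, of the reduced matrix of $H+\xi I$ at iteration $j$. Assumption 4 requires $\inf_j\sigma_j>0$. A variant of Zoutendijk's argument (see Nocedal and Wright 2006) shows that less is needed.

**Theorem 1** *If Algorithm 1 generates an infinite bounded sequence $\{x^j\}$, then $\sum_j\sigma_j^2<\infty$.*

*Proof* Since $\{x^j\}$ is bounded and $\varphi_\mu(x^j)$ does not increase, there is $\delta>0$ with $x_i^j\ge\delta$ for all $j$ and $i\in\mathcal I$. By Step 5, the vectors $z^j$ are bounded, and hence so are the matrices in (3).

Suppose that $d^j\to0$ along a subsequence. Along it, $x^{j+1}-x^j\to0$ and eventually $\alpha^z=1$. Thus $z_i^{j+1}-\mu/x_i^{j+1}\to0$, because the interval in Step 5 contains $\mu/x_i^{j+1}$. By (3), $\nabla\varphi_\mu(x^j)+A^T\lambda^{j+1}\to0$. The algorithm would therefore stop. Consequently, $\|d^j\|\ge c>0$ for all large $j$.

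For those $j$, the numbers $g_j=-\nabla\varphi_\mu(x^j)^Td^j/\|d^j\|$ are bounded, and $g_j\ge\sigma_j\|d^j\|\ge c\sigma_j$ by (3). The first trial displacement has length at least $\min\{c,\tau\delta\}$. Let $M$ bound $\|\nabla^2\varphi_\mu\|$ within distance $\delta/2$ of the iterates. Every displacement of length at most $\min\{\delta/2,\,2(1-\gamma)g_j/M\}$ satisfies (4). So the accepted displacement has length at least $c'g_j$ for a constant $c'>0$, and $\varphi_\mu$ decreases by at least $\gamma c'c^2\sigma_j^2$. The result follows because $\varphi_\mu(x^j)$ is bounded below. □

**Corollary 1** *If the reduced Hessian of $\varphi_{\mu/\kappa}$ is positive definite on $\mathcal F_0$, then Algorithm 1 cannot generate an infinite bounded sequence $\{x^j\}$.*

*Proof* For $j\ge1$, Step 5 gives $H\succeq\nabla^2\varphi_{\mu/\kappa}(x^j)$. A bounded sequence of iterates lies in a compact subset of $\mathcal F_0$, so $\inf_j\sigma_j>0$. □

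In particular, the primal method ($\kappa=1$) cannot run forever when $\varphi_\mu$ is strongly convex. This applies to every example below.

## 4 Failure from centered starting points

In this section the problem is
$$\text{Minimize } f(x_1,x_2) \text{ subject to } x_1\ge0. \tag{5}$$
Write $\varphi=\varphi_\mu$ and $\psi=\varphi_{\mu/\kappa}$. If $z_1$ is at its lower limit and $\xi=0$, the direction is $-(\nabla^2\psi)^{-1}\nabla\varphi$. We look for iterates that reproduce themselves under a diagonal scaling, an idea used by Mascarenhas (2007, 2008). Here the orbit must also be attracting and compatible with the halving in Step 4.

Consider the model functions
$$\Phi(Y,U)=414Y^2+\tfrac{801}{4}U,\qquad \Psi(Y,U)=11Y^4+16UY^2+7U^2.$$
For $X=(Y,U)$, put
$$\Delta(X)=-\nabla^2\Psi(X)^{-1}\nabla\Phi(X),\qquad T(X)=\operatorname{diag}(4,16)\,(X+\Delta(X)).$$

**Lemma 1** *There is a compact neighborhood $\mathcal N$ of $P=(-4,-14)$ such that, for $X\in\mathcal N$ and $\Delta=\Delta(X)$,*

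I. *$\nabla^2\Psi(X)\succ0$, $\Delta_1>0$, and $T(X)\in\operatorname{int}\mathcal N$;*

II. *$\Phi(X+\Delta)<\Phi(X)+\frac13\nabla\Phi(X)^T\Delta$ and $\Phi(X+2\Delta)>\Phi(X)$.*

*These properties persist if the five coefficients are slightly perturbed or are multiplied by a common positive factor.*

*Proof* We have
$$\nabla^2\Psi(P)=\begin{pmatrix}1664&-128\\-128&14\end{pmatrix}\succ0,\qquad \nabla\Phi(P)=\begin{pmatrix}-3312\\801/4\end{pmatrix},\qquad \Delta(P)=\begin{pmatrix}3\\105/8\end{pmatrix}.$$
Hence $T(P)=P$. Differentiating $\nabla^2\Psi\,\Delta=-\nabla\Phi$ at $P$ gives
$$\nabla^2\Psi\,(I+\Delta')=\nabla^2\Psi-\nabla^3\Psi[\Delta]-\nabla^2\Phi=\begin{pmatrix}3584&-224\\-224&14\end{pmatrix}.$$
It follows that $T'(P)=\frac79(1,16)^T(16,-1)$, whose square is zero. In a suitable norm, therefore, $T$ maps every small closed ball centered at $P$ into its interior. Moreover,
$$\Phi(P+t\Delta(P))-\Phi(P)=-7307.71875\,t+3726\,t^2,$$
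which gives (II) at $P$. The remaining claims follow from continuity, compactness, and homogeneity. □

The next lemma transfers the model to the algorithm.

**Lemma 2** *Suppose that $f\in C^4$, $\varphi$ is convex, and $\gamma\le1/3$. Let $(y,u)$ be affine coordinates with origin $x^*\in\mathcal F_0$ and $y=x_1-x_1^*$. Assume that, at the origin,*
$$\varphi_y=\psi_{yy}=\psi_{yu}=\psi_{yyy}=0, \tag{6}$$
*and that (I) and (II) of Lemma 1 hold for*
$$\tilde\Phi=\tfrac12\varphi_{yy}Y^2+\varphi_uU,\qquad \tilde\Psi=\tfrac1{24}\psi_{yyyy}Y^4+\tfrac12\psi_{yyu}UY^2+\tfrac12\psi_{uu}U^2.$$
*Let $\mathcal N_k=\operatorname{diag}(4^{-k},16^{-k})\,\mathcal N$. For all large $k$, if $x\in\mathcal N_k$ and $x_1z_1=\mu/\kappa$, then Steps 2–5 give $\xi=0$, $x^+\in\mathcal N_{k+1}$, and $x_1^+z_1^+=\mu/\kappa$.*

*Proof* Put $\epsilon=4^{-k}$ and $D=\operatorname{diag}(\epsilon,\epsilon^2)$. By (6) and Taylor's formula, uniformly for bounded $X$,
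$$\frac{\varphi(DX)-\varphi(0)}{\epsilon^2}\to\tilde\Phi(X),\qquad \frac{D\nabla\varphi(DX)}{\epsilon^2}\to\nabla\tilde\Phi(X),\qquad \frac{D\nabla^2\psi(DX)D}{\epsilon^4}\to\nabla^2\tilde\Psi(X).$$
At $x=DX\in\mathcal N_k$ we have $H=\nabla^2\psi(x)$. Thus $\xi=0$ and $\epsilon^2d=D(\Delta(X)+o(1))$, where $\Delta$ now refers to $\tilde\Phi$ and $\tilde\Psi$.

Since $d_1>0$, we have $\alpha^{\max}=1$, so $\epsilon^2=2^{-4k}$ belongs to the list of trial steps. By (II), it satisfies (4) and $2\epsilon^2$ does not. By convexity, $\alpha=\epsilon^2$. Now (I) gives $x^+\in\mathcal N_{k+1}$.

Finally, $d_1\to\infty$ as $k\to\infty$. Hence $d_1>\mu/z_1$ and $d_1^z<-z_1$, and Step 3 gives $z_1+\alpha^zd_1^z=(1-\tau)z_1$. Since $x_1^+/x_1\to1$, Step 5 returns the lower limit. □

We now construct a problem in which a single step from a centered point enters one of the sets $\mathcal N_k$.

**Theorem 2** *Let $\mu>0$, $\kappa>1$, $\kappa_\varepsilon>0$, $\tau\in(0,1)$, $\gamma\in(0,1/3)$, and $\nu\in(\mu/\kappa,\mu)$. There is a polynomial $f$ of degree eight for which problem (5) has the following properties.*

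(a) *The function $\varphi_{\nu'}$ is strongly convex for every $\nu'\ge\nu$.*

(b) *There are a point $x^*\in\mathcal F_0$ with $\partial f/\partial x_2(x^*)\ne0$ and a nonempty open set of points $x^0$ such that Algorithm 1, started with $z_1^0=\mu/x_1^0$, never stops, always takes $\xi=0$, and generates $x^j\to x^*$.*

(c) *If $g\in C^4(\mathbb R^2)$ and its derivatives of orders one to four are uniformly small enough, then there is a barrier parameter $\mu'$ near $\mu$ for which $f+g$ has a strongly convex barrier function and satisfies (b).*

*Proof* Let $y=x_1-1$ and $u=Mx_2$, with $M>0$ to be chosen. Fix $a\in(0,1/2)$ such that $a/(1-a)>\sqrt{1-1/\kappa}$, and put
$$c=\frac{\mu(1-1/\kappa)}{828},\qquad \zeta=-\frac{801/4-16a^2}{2a^3}<-785 .$$
Define the convex polynomial $p$ by $p(0)=p'(0)=0$ and $p''(y)=y^4(y+a)^2$. Then $p'(-a)=-a^7/105$ and $p(-a)=a^8/280$. Let
$$f_0=\mu y-\frac\mu\kappa\Big(\frac{y^2}2-\frac{y^3}3+\frac{y^4}4\Big)+c\Big(\frac{801}4u+\Psi(y,u)+\zeta uy^3\Big),$$
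$$f=f_0+\Lambda(y^2+u^2)^3+\Lambda'p(y).$$
For all $\Lambda$ and $\Lambda'$, conditions (6) hold at the origin, with $\tilde\Phi=c\Phi$ and $\tilde\Psi=c\Psi$.

Let $\hat x$ be the point $(y,u)=(-a,0)$. The choice of $\zeta$ gives $\varphi_u+a\varphi_{yu}=0$ at $\hat x$. We choose $\Lambda'$ so that also $\varphi_y+a\varphi_{yy}=0$ there. As $\Lambda\to\infty$, this equation reads $24a^5\Lambda-a^7\Lambda'/105+O(1)=0$. Thus $\Lambda'=2520\Lambda/a^2+O(1)$, which is positive for large $\Lambda$.

To prove (a), note that the Hessian of $f_0-\nu\log x_1$ at the origin is $\operatorname{diag}(\nu-\mu/\kappa,14c)$. It is therefore uniformly positive definite on a small ball. With $\rho^2=y^2+u^2$, we have everywhere $\nabla^2f_0\succeq-C(1+\rho^2)I$ for some constant $C$, and $\nabla^2\rho^6\succeq6\rho^4I$. For large $\Lambda$, the sextic term dominates outside the ball. Since $p$ and $-\log x_1$ are convex, (a) follows.

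To prove (b), consider the Newton map $G(x)=x-\nabla^2\varphi(x)^{-1}\nabla\varphi(x)$. By construction, the Newton direction at $\hat x$ is $d=(a,0)$, so $G(\hat x)=0$. Also,
$$\varphi(\hat x)-\varphi(0)=10\Lambda a^6+O(1),\qquad -\nabla\varphi(\hat x)^Td=30\Lambda a^6+O(1),$$
$$\nabla^2\varphi(\hat x)\,G'(\hat x)=-\nabla^3\varphi(\hat x)[d]=\Lambda a^4\operatorname{diag}(120,24)+O(1).$$
Fix $\Lambda$ large. Then the unit step satisfies (4) strictly, because $\gamma<1/3$, and $G'(\hat x)$ is nonsingular.

Let $x^0$ be close to $\hat x$ and let $z_1^0=\mu/x_1^0$. Then $H=\nabla^2\varphi(x^0)$ and $x^1=G(x^0)$. The ratio $\pi=d_1/x_1^0$ lies in $(\sqrt{1-1/\kappa},1)$. Hence $\alpha^z=1$ and
$$x_1^1(z_1^0+d_1^z)=\mu(1-\pi^2)<\mu/\kappa .$$
So Step 5 gives $x_1^1z_1^1=\mu/\kappa$. For large $k$, the points near $\hat x$ that $G$ maps into $\operatorname{int}\mathcal N_k$ form a nonempty open set. From these points, Lemma 2 applies at every iteration $j\ge1$, and the iterates converge to the origin.

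The derivative $f_u$ is positive at $\hat x$ and at the origin. Choose $M$ so that $\partial f/\partial x_2=Mf_u>\kappa_\varepsilon\mu$ near both points. For large $k$, the test in Step 1 then always fails. This proves (b).

To prove (c), let $v=(1,\theta)$ and consider the four equations
$$\nabla^2\varphi_{\mu'/\kappa}\,v=0,\qquad \nabla^3\varphi_{\mu'/\kappa}[v,v,v]=0,\qquad \nabla\varphi_{\mu'}^Tv=0 \tag{7}$$
in the unknowns $(y,u,\theta,\mu')$. For $g=0$, they hold at $(0,0,0,\mu)$. With $m=(\mu'-\mu)/c$, their linearization is
$$32u+\frac m\kappa=0,\quad 32y+14\theta=0,\quad 264y+6\zeta u+96\theta-\frac{2m}\kappa=0,\quad 828y+\frac{801}4\theta-m=0.$$
Elimination gives $m=2592y/7$ and $y\,[312-2592(2+3\zeta/16)/\kappa]=0$. The bracket is positive, so the linearization is nonsingular.

Adding $g$ changes (7) by a map that is small in $C^1$, so the perturbed system has a nearby solution. In coordinates centered at that solution, with axes $(1,\theta)$ and $(0,1)$, equations (7) become (6). The five coefficients in Lemma 2 change only slightly, and strong convexity persists because $\mu'>\nu$. The new Newton map is $C^1$-close to $G$ near $\hat x$, so its image still covers a neighborhood of the new origin. The inequalities used in (b) are strict, and its proof applies again. □

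Thus the parameter $\mu/\kappa$ in Corollary 1 is the best possible for these constants.

## 5 Failure on quadratic programs

A quadratic objective offers no third or fourth derivatives to adjust. Moreover, on a compact feasible set, a long direction makes the trial steps depend on the distance to the boundary. We therefore use a different mechanism. The whole reduced matrix will tend to zero, and the iterates will zigzag like those of steepest descent (Akaike 1959), while each variable $x_i$ moves monotonically.

Put $\eta=10^{-4}$ and, for $(s,t)\in\mathbb R^2$, let $\ell_\pm=s\pm t/40$. We first construct the constraints.

**Lemma 3** *Let $\kappa>1$ be rational. There are $\epsilon\in(0,1/4)$, numbers $K,L>0$ with $\epsilon\eta L\ge56\kappa K$, and affine functions*
$$x_i=1+a_i\ell_i(s,t),\qquad \ell_i\in\{s,\ell_+,\ell_-\},\quad |a_i|\ge\epsilon,\quad i=1,\dots,n,$$
*with the following properties, where $w_i=1/\kappa$ if $a_i>0$ and $w_i=\kappa$ if $a_i<0$.*

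I. *$\sum_i(1-w_i)(x_i-1)^2=L(\eta s^2+t^2)$, $\ \sum_iw_i(x_i-1)^3=K(s^3+3st^2)$, and $\sum_ia_i>0$.*

II. *The inequalities $x_i\ge0$ define a triangle. The function $1-s$ occurs among the $x_i$, and every other function with $a_i<0$ has $a_i=-\epsilon$.*

III. *The function $-\sum_i[\log x_i+w_i(x_i-1)^2/2]$ is strongly convex in the interior of the triangle.*

*Proof* We first allow positive rational multiplicities, as listed below. A row containing $\pm$ stands for two functions, each with the stated multiplicity.

| Function | Multiplicity |
|---|---|
| $1+\ell_\pm$ | $\kappa^2$ |
| $1-s$ | $1599/800$ |
| $1+\epsilon\ell_\pm$ | $\kappa^2N_1$ |
| $1-\epsilon\ell_\pm$ | $N_1$ |
| $1+2\kappa\epsilon s$ | $N_2$ |
| $1-\epsilon s$ | $8\kappa N_2$ |

The first two rows define a triangle, on which the other functions are positive if $\epsilon$ is small. In the cubic sum, rows three and four cancel, and so do rows five and six. What remains is $(\kappa/800)(s^3+3st^2)$.

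The quadratic sum is $A_1(2s^2+t^2/800)-A_2s^2$, where
$$A_1=\kappa(\kappa-1)+(\kappa-1)^2\epsilon^2N_1,\qquad A_2=(\kappa-1)\big(1599/800+4\kappa\epsilon^2N_2\big).$$
Given a large $N$, choose $N_1,N_2>0$ so that $A_1=800N$ and $A_2=(1600-\eta)N$. The sum is then $N(\eta s^2+t^2)$. For fixed $\epsilon$,
$$\sum_ia_i=\frac{1600(\kappa+1)-\frac32(1600-\eta)}{\epsilon(\kappa-1)}\,N+O(1),$$
which is positive for large $N$.

The Hessian in (III) is
$$N\operatorname{diag}(\eta,1)+\sum_i(x_i^{-2}-1)\nabla x_i\nabla x_i^T .$$
In the first two rows, $x_i^{-2}-1\ge-1$. In the others, $|x_i^{-2}-1|=O(\epsilon)$ on the triangle, and the sum of $\|\nabla x_i\|^2$ is $O(N)$. The Hessian is therefore at least $(\eta N-C-C\epsilon N)I$, where $C$ depends only on $\kappa$.

Take a small rational $\epsilon$, and then a large rational $N$. Then (III) holds and $L/K=800N/\kappa$ is as large as required. Multiplying all multiplicities by a common denominator completes the proof. □

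Let $Ax=b$ describe the plane in $\mathbb R^n$ parametrized by these functions, and consider
$$\text{Minimize } \mu\sum_{i=1}^n\Big[(x_i-1)-\frac{w_i}2(x_i-1)^2\Big] \text{ subject to } Ax=b \text{ and } x\ge0. \tag{8}$$
By Lemma 3(III), its barrier function $\varphi_\mu$ is strongly convex.

For a point with $s<0$, put $S=-s$ and $r=|t|/(\eta S)$. Let $B$ be the unique number in $[0.99,1.98)$ of the form $2^k\tau(1+S)/(\eta S)$ with $k\in\mathbb Z$. The number $r$ measures the amplitude of the zigzag, and $B$ records which steps the halving can produce. Define the nonincreasing function
$$\bar r(B)=\min\big\{30,\ \max\{9,\ 150-100B\}\big\},$$
which equals $30$ for $B\le1.2$ and $9$ for $B\ge1.41$. Let $\mathcal T$ be the set of pairs $(x,z)$ with $Ax=b$, $0<S\le\bar S$, $|x_iz_i-w_i\mu|\le S^2$ for all $i$, and
$$\tfrac1{14}\le r\le\bar r(B),\qquad r\ge\tfrac14\ \text{ if }B\ge1.1. \tag{9}$$

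**Lemma 4** *Let $\gamma\le10^{-4}$ and let $\bar S$ be small enough. If $(x,z)\in\mathcal T$, then Steps 2–5 applied to (8) give $\xi=0$, $(x^+,z^+)\in\mathcal T$, and $S^+\le(1-0.99\eta)S$.*

*Proof* All asymptotic estimates refer to $S\to0$ and are uniform on $\mathcal T$.

*The direction.* By Lemma 3(I), in the coordinates $(s,t)$ the reduced matrix and the gradient of $\varphi_\mu$ are
$$2\mu K\begin{pmatrix}S&-t\\-t&S\end{pmatrix}+O(S^2)\qquad\text{and}\qquad \mu L\begin{pmatrix}-\eta S\\t\end{pmatrix}+O(S^2).$$
Since $|t|\le30\eta S$, we have $\xi=0$, and
$$(d_s,d_t)=D\,\big(h,\,-r\operatorname{sign}t\big)+o(1),\qquad h=\frac{1-\eta r^2}{1-\eta},\qquad D=\frac{L\eta(1-\eta)}{2K(1-\eta^2r^2)}\ge\frac{14\kappa}\epsilon .$$
Here $0.91\le h\le1.0002$. Also, $h\ge0.9831$ if $r\le13$, and $h\le0.9832$ if $r\ge13$.

It follows that $D/7\le\ell_i(d_s,d_t)/x_i\le2D$ for all $i$. Hence $d_i/x_i$ has the sign of $a_i$ and modulus at least $2\kappa$. By Lemma 3(II), the function $1-s$ determines the first trial step, and $\alpha^{\max}=\tau(1+S)/d_s<1$.

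*The line search.* For a step $\alpha$, put $\beta=\alpha d_s/(\eta S)$ and $\omega=\beta/h$. Every trial value of $\beta$ is $B$ times an integer power of two, and the first one tends to infinity. For bounded $\omega$,
$$\frac{\varphi_\mu(x+\alpha d)-\varphi_\mu(x)-\gamma\alpha\nabla\varphi_\mu(x)^Td}{\mu L\eta^2S^2}=-(1-\gamma)(h+r^2)\,\omega+\frac{\eta h^2+r^2}2\,\omega^2+o(1).$$
By convexity, the accepted step satisfies $\omega_*-o(1)\le\omega\le2\omega_*+o(1)$, where
$$\omega_*=(1-\gamma)\frac{h+r^2}{\eta h^2+r^2}\le1+\frac h{r^2},\qquad (\omega_*-1)r^2=\frac{(1-\gamma)h-\gamma r^2-\eta h^2}{1+\eta h^2/r^2}.$$
The last expression exceeds $0.8$ for $1/14\le r\le30$, and exceeds $0.947$ if also $r\le13$. For small $\bar S$, the accepted step thus satisfies
$$1<\omega\le2+\frac{2.001}{r^2},\qquad (\omega-1)r^2\ge0.94\ \text{ if }r\le13. \tag{10}$$
In particular, $\eta\beta<0.04$. The definitions give
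$$S^+=(1-\eta\beta)S,\qquad r^+=\frac{(\omega-1)r}{1-\eta\beta}+o(1),\qquad B^+\le\frac B{1-\eta\beta}. \tag{11}$$
For the last inequality, note that $(1+S)/S$ is multiplied by a factor between $1$ and $S/S^+$.

*Invariance of (9).* There are three cases. The bounds obtained for $r^+$ have fixed margins, which absorb the term $o(1)$.

(i) Suppose that $\beta\le B/2$. Since $\omega>1$, we have $h<B/2<0.99$. This forces $r>10$ and $B>1.82$, contradicting (9). So $\beta\ge B\ge0.99$, which proves the claim about $S^+$.

(ii) Suppose that $\beta=B$. Then $\eta\beta<0.0002$ and $B^+\le B+0.0004$.

- If $r\le13$, then $(\omega-1)r\ge0.94/13>1/14$. If $r\ge13$, then $\omega\ge0.99/0.9832$ and $(\omega-1)r>0.089>1/14$.
- If $B^+\ge1.1$, then $\omega>1.09$. Hence $(\omega-1)r\ge\sqrt{0.09\cdot0.94}>1/4$, by (10) when $r\le13$ and directly otherwise.
- If $r\le9$, then $\omega\le1.98/0.9919<1.997$, so $r^+<9$.
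- If $r>9$, then $B<1.41$ and $\omega<1.55$. So $r^+<0.56\,\bar r(B)<\bar r(B)-0.04\le\bar r(B^+)$.

(iii) Suppose that $\beta\ge2B$. Then $r<13$, since otherwise $\omega\ge1.98/0.9832>2+2.001/169$, contrary to (10).

- Since $\omega>1.97$, we get $(\omega-1)r\ge\sqrt{0.97\cdot0.94}>1/4$.
- By (10), $(\omega-1)r\le r+2.001/r<28.1$, so $r^+\le28.1/0.96+o(1)<30$.
- If $B^+>1.2$, then $B>1.152$. Hence $r\ge1/4$ and $\omega>2.3$, and (10) gives $r<3$. Therefore $r^+\le8.26/0.96+o(1)<9$.

Thus (9) holds at the new point.

*The multipliers.* We have $d_i^z/z_i=\mu/(x_iz_i)-1-d_i/x_i$. This is at most $-1$ if $a_i>0$ and at least $1$ if $a_i<0$. These ratios are bounded, so $\alpha^z$ is bounded away from zero. On the other hand, $x_i^+/x_i\to1$. Hence $x_i^+(z_i+\alpha^zd_i^z)$ is below $\mu/\kappa$ if $a_i>0$ and above $\kappa\mu$ if $a_i<0$. Step 5 then gives $x_i^+z_i^+=w_i\mu$ exactly. □

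**Theorem 3** *Let $\mu>0$, $\tau\in(0,1)$, $\gamma\in(0,10^{-4}]$, $\kappa_\varepsilon>0$, and let $\kappa>1+\kappa_\varepsilon$ be rational. The quadratic program (8) has a compact feasible set and a strongly convex barrier function $\varphi_\mu$. From a nonempty open subset of $\mathcal F_0\times(0,\infty)^n$, Algorithm 1 never stops and always takes $\xi=0$. Its primal iterates converge to $(1,\dots,1)$, which minimizes $\varphi_\mu$ but is not a KKT point of (8).*

*Proof* The set $\mathcal T$ contains the open set given by $0<S<\bar S$, $1<r<9$, and $|x_iz_i-w_i\mu|<S^2$. If $\bar S$ is small, the test in Step 1 fails on $\mathcal T$, because $x_iz_i-\mu\ge(\kappa-1)\mu-S^2>\kappa_\varepsilon\mu$ whenever $a_i<0$. By Lemma 4, the iterates stay in $\mathcal T$ and $(s,t)\to0$. The limit is an interior point at which $\nabla\varphi_\mu=0$ and $\partial f/\partial s=\mu\sum_ia_i>0$. □

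For $\kappa=10^{10}$, problem (8) is far too large to be written out. If particular starting points are allowed, three variables suffice.

**Theorem 4** *Take the constants (2), let $q=(2+\tau)\mu/(2\kappa)=1.495\times10^{-11}$, and consider*
$$\text{Minimize } qx_1x_2+\tfrac12x_3^2 \text{ subject to } x_1+x_2=2,\ x_1\ge0,\ x_2\ge0. \tag{12}$$
*The function $\varphi_\mu$ is strongly convex. There are starting points, with multipliers in the intervals of Step 5, from which Algorithm 1 never stops, always takes $\xi=0$, and generates $x^j\to(1,1,x_3^*)$ with $x_3^*>1$.*

*Proof* With $(x_1,x_2)=(1+y,1-y)$, we have $\varphi_\mu=q(1-y^2)-\mu\log(1-y^2)+x_3^2/2$. This is strongly convex because $q<\mu$. Define
$$g(a)=2a\Big(\frac\mu{1-a^2}-q\Big),\qquad w(a,v)=(1-a)^2\Big[2+\tau-\frac1{(1+a)^2}+\frac\kappa\mu\,g(a)v\Big].$$
For small $a,v>0$, we say that an iterate is in *state* $(a,v)$ if $\{x_1,x_2\}=\{1-a,1+a\}$ and the products $x_iz_i$ equal $w(a,v)\mu/\kappa$ for the smaller variable and $\mu/\kappa$ for the larger one.

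In this state, the reduced matrix in the coordinates $(y,x_3)$ is $\operatorname{diag}(g(a)v,1)$, so $\xi=0$. The direction raises the smaller variable by $1/v$, lowers the larger one by $1/v$, and has $d_3=-x_3$. The trial steps multiply the larger variable by $1-\tau2^{-k}$, for $k=0,1,\dots$ The dual step multiplies the multiplier of the smaller variable by $1-\tau$ and that of the larger one by $1+\tau R$, where
$$R(a,v)=\frac{(\kappa-1)v+1/(1+a)}{(1-\kappa/w(a,v))\,v+1/(1-a)} .$$

Suppose that the larger variable moves to $1-a'$, with $a'>0$ small. Since $(1-\tau)(1+\tau)<1$, Step 5 puts the first of these multipliers at its lower limit. It leaves the second unchanged. The new state is therefore $(a',v')$ provided that
$$F(a,a',v,v'):=w(a',v')-\frac{1-a'}{1+a}\big(1+\tau R(a,v)\big)=0. \tag{13}$$
The function $F$ is smooth near the origin, and $F(0,0,0,v')=0$. Its linear part is
$$(1+3\tau)a+(1-\tau)a'-C_0v,\qquad C_0=\tau\Big(\kappa-2+\frac\kappa{1+\tau}\Big)>10^{10}.$$
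By the implicit function theorem, (13) is locally equivalent to $v=\Theta(a,a',v')$, where $\Theta$ is smooth and $\Theta(0,0,v')=0$. For nonnegative arguments,
$$\Theta=\frac{(1+3\tau)a+(1-\tau)a'}{C_0}+O\big((a+a')(a+a'+v')\big),\qquad \frac{\partial\Theta}{\partial v'}=O(a+a'). \tag{14}$$

For a large integer $k$, set
$$\delta_j=\tau2^{-k-j},\qquad a_j=\sum_{i\ge j}\frac{(-1)^{i-j}\delta_i}{(1-\delta_j)\cdots(1-\delta_i)} .$$
Then $1-a_{j+1}=(1-\delta_j)(1+a_j)$ and $a_j=\frac23\delta_j(1+O(\delta_j))$. Fix a small $\bar v>0$. By (14), for large $k$ the map
$$(v_j)_{j\ge0}\mapsto\big(\Theta(a_j,a_{j+1},v_{j+1})\big)_{j\ge0}$$
is a contraction of $[0,\bar v]^{\mathbb N}$ into itself in the supremum norm, and its fixed point satisfies $0<v_j\le10^{-9}a_j$.

Start in state $(a_0,v_0)$ with $x_3=2$. It remains to check that, in state $(a_j,v_j)$ with $0<x_3\le2$, the line search selects the factor $1-\delta_j$. A displacement of length $\rho a_j$ in $y$ corresponds to $\alpha=\rho a_jv_j\le10^{-9}\rho a_j^2$. For bounded $\rho$, it changes $\varphi_\mu$ by
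$$(\mu-q)(\rho^2-2\rho)a_j^2+O(a_j^4)-x_3^2(\alpha-\alpha^2/2),$$
while $\alpha\nabla\varphi_\mu^Td\ge-0.21\rho a_j^2$. The factor $1-\delta_j$ gives $\rho=3/2+o(1)$ and a change below $-0.07a_j^2$, so it satisfies (4). The factor $1-2\delta_j$ gives $\rho=3+o(1)$ and an increase. By convexity, all longer steps are rejected as well.

Thus the state at iteration $j$ is $(a_j,v_j)$. Finally, $x_3^{j+1}=(1-\alpha_j)x_3^j$, and $\sum_j\alpha_j\to0$ as $k\to\infty$. For large $k$, we have $x_3^j\ge1.9>\kappa_\varepsilon\mu$ for all $j$, so the algorithm never stops. □

## 6 Final remarks

Inertia correction does not replace Assumption 4 of Birgin et al. (2021), even for quadratic programs with strongly convex barrier functions. For polynomial objectives, centered and generic starting points do not help either. Theorem 1 indicates a remedy. If $\xi$ is chosen so that $\sigma_j\ge\sigma/\sqrt{j+1}$ for some fixed $\sigma>0$, which can be checked by an inertia test on a shifted matrix, then no bounded run is infinite. Barrier methods that obtain iteration bounds through other forms of regularization are given by Hinder and Ye (2018) and Hamad and Hinder (2026).

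The examples are specially constructed and use exact arithmetic. In floating point, rounding errors will eventually affect the nearly singular matrices, and we report no numerical experiments. We make no claim about Ipopt, whose acceptance test and dual step differ from those studied here. We do not know whether, with the constants (2), a small quadratic program can have an open set of failing starting points, or whether the method can fail on a quadratic program from a centered starting point with bounded iterates.
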